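# A SHORT PROOF OF THE DYN–WAHBA THEOREM ON SURFACES FITTED TO AGGREGATED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyn and Wahba minimized a symmetric, uniformly elliptic roughness integral of order $m$ on a bounded domain, subject to finitely many independent integral constraints that determine the polynomials of degree less than $m$. They showed that the minimizer exists, is unique, and has a finite representation, and that on a smooth domain it is characterized by a boundary value problem. We give a short proof which neither quotes a Poincaré inequality nor uses a compact embedding. One averaging estimate controls the functions with zero mean on finitely many cubes, and one orthogonal projection reduces the rest to linear algebra. The trace theorem serves only to define the boundary operators.

The proof is complete for domains with the cone property, which include smooth and Lipschitz domains. Its second half applies unchanged to every bounded domain on which the existence statement is true.

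AMS (MOS) Subject Classifications: 41A15, 41A63, 46E35.

Key Words: Aggregated data, Laplacian histosplines, Natural boundary conditions, Cone property, Finite codimension.

## SIGNIFICANCE AND EXPLANATION

A density map often has to be drawn from district totals, and a natural choice is the least rough surface with those totals. To show that there is such a surface, one must control the size of a function by its derivatives. This is usually done by a compactness theorem, or by passing estimates from one part of the region to the next.

We show that neither is necessary. Finitely many extra conditions may be imposed on the function, since what they exclude is a finite-dimensional problem. If the function has zero average on each small grid square inside the region, then every point can be compared with a square along straight lines, and the required estimate follows at once.

## 1. Introduction

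Suppose that a region $\Omega$ is divided into districts $\Omega_1,\dots,\Omega_N$, and that a density is known only through its totals $s_i$ over the districts. Dyn and Wahba [9] estimate the density by the function of least roughness having these totals. On a bounded domain $\Omega\subset R^d$ they measure roughness by $A(u,u)$, where

$$A(u,v)=\sum_{|\alpha|=|\beta|=m}\int_\Omega a_{\alpha\beta}\,D^\alpha u\,D^\beta v ,\tag{1.1}$$

and they allow general weights $\phi_i\in L^2(\Omega)$ in place of the indicators of the districts. Their Problem I-A is the following.

**Problem A:** Minimize $A(u,u)$ over the $u\in H^m(\Omega)$ satisfying

$$L_iu:=\int_\Omega\phi_i u=s_i,\qquad i=1,\dots,N.\tag{1.2}$$

Assume that $A$ is bounded, symmetric and uniformly elliptic, that the $\phi_i$ are independent, and that the $L_i$ determine the polynomials of degree less than $m$. The main result of [9] (Theorem 2.1, Corollary 2.1 and Theorem 2.2 there) says that on a smooth domain Problem A has exactly one solution. It also expands the solution in a finite basis and characterizes it by an equation of order $2m$ with natural boundary conditions. In Section 2 we prove all these assertions, under the same numbers.

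Except for the boundary value problem, we need only the following property of $\Omega$.

**(C)** *There is an $r>0$ such that each point of $\Omega$ lies in a convex subset of $\Omega$ containing a closed ball of radius $r$.*

The cone property implies (C), so (C) holds for bounded smooth or Lipschitz domains.

The earlier proofs known to us first show that $A(u,u)$, supplemented by finitely many functionals, gives a norm equivalent to that of $H^m(\Omega)$. In [9] this takes a quoted Poincaré inequality and two lemmas. The usual treatment of splines on a bounded domain [3] rests on Rellich's theorem and an argument by contradiction; see [16] for this argument in the first order case, and [2] for splines with local mean data. The constructive alternative covers $\Omega$ by star-shaped pieces, approximates by a polynomial on each, and links the pieces through their overlaps [8], [15]. Gräser [11] has a short criterion for such equivalences, which again starts from a quoted Poincaré inequality. The abstract theory, from [1], [10] to the recent work of Unser [17], takes a suitable Hilbert space or operator as given.

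Our simplification is to dispense with this equivalence. We prove an estimate only on a subspace of finite codimension, chosen to make the estimate immediate. Compactness, extension operators, chains of overlapping sets and polynomial approximation then drop out. A reader who is content to quote the equivalence of norms already has a proof about as short as the second half of Section 2. The saving is in the work behind that quotation, which is replaced by the few lines of Lemmas 2.1 and 2.2.

The separate ingredients are old. Averaging differences along segments is the classical proof of Poincaré's inequality on a convex set; compare also [13, Theorem 2.2]. Means over small cubes occur in the proof of Rellich's theorem in [5]. Forms that are coercive up to finitely many dimensions were studied by Hestenes [12]. The inner product (2.4) and the use of representers are standard [6], [10], [17], and the boundary operators are those of Aubin [4]. We claim only the combination, which we have not found in the literature.

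Section 3 deduces the results of [9] characterizing Laplacian histosplines and their smoothing counterparts. Section 4 shows that our hypotheses lose nothing of the original theorem. The main proof does not depend on these two sections.

## 2. Least Rough Surfaces With Prescribed Integrals.

Let $\Omega$ be a bounded connected open set with boundary $\Gamma$, and let $m\ge1$. All functions are real. We assume that $a_{\alpha\beta}=a_{\beta\alpha}\in L^\infty(\Omega)$ and that, for some $C_0>0$,

$$\sum_{|\alpha|=|\beta|=m}a_{\alpha\beta}(x)y_\alpha y_\beta\ge C_0\sum_{|\alpha|=m}y_\alpha^2\quad\text{for all } y \text{ and almost all } x.\tag{2.1}$$

Thus $A(u,u)=0$ exactly when $u$ belongs to the space $Q$ of polynomials of degree less than $m$.

As in [9], the $\phi_i$ are linearly independent in $L^2(\Omega)$, and no nonzero $q\in Q$ is annihilated by all the $L_i$. Put $n=N-\dim Q$, and number the data so that $L_{n+1},\dots,L_N$ are independent on $Q$. Let $q_{n+1},\dots,q_N$ be the basis of $Q$ dual to these functionals. A function in $H^m(\Omega)$ satisfying (1.2) is called *admissible*.

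Two lemmas contain the analysis. In both we assume (C).

**Lemma 2.1:** *There are a finite family $\mathcal K$ of cubes in $\Omega$ and a constant $c$ such that*

$$\int_\Omega u^2\le c\int_\Omega|\nabla u|^2\tag{2.2}$$

*for all $u\in H^1(\Omega)$ having zero integral over each $K\in\mathcal K$.*

**Proof:** For $h\in R^d$ let $E_h$ be the open set of $x$ such that the segment $[x,x+h]$ lies in $\Omega$. Then

$$\int_{E_h}|u(x+h)-u(x)|^2dx\le|h|^2\int_\Omega|\nabla u|^2.\tag{2.3}$$

For smooth $u$ this follows from $u(x+h)-u(x)=\int_0^1h\cdot\nabla u(x+th)\,dt$ and the Schwarz inequality. For $u\in H^1(\Omega)$, mollify and pass to the limit on compact subsets of $E_h$.

Tile $R^d$ by a grid of closed cubes of diameter $r$ and volume $\kappa$, and let $\mathcal K$ consist of those contained in $\Omega$. Given $x\in\Omega$, take the convex set and the ball provided by (C). A tile $K$ containing the center of the ball lies in the ball. Hence $K\in\mathcal K$, and $[x,y]\subset\Omega$ for all $y\in K$. Since $\int_Ku=0$,

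$$\kappa\,u(x)^2=\frac1\kappa\Big(\int_K[u(y)-u(x)]\,dy\Big)^2\le\int_{\{h:\ x\in E_h\}}|u(x+h)-u(x)|^2dh .$$

The right side does not involve $K$. Integrating over $x$, exchanging the integrals and using (2.3), we get (2.2) with $c=\kappa^{-1}\int_{|h|\le\operatorname{diam}\Omega}|h|^2dh$. ∎

Now give $H^m(\Omega)$ the form

$$\langle u,v\rangle=A(u,v)+\sum_{i>n}(L_iu)(L_iv).\tag{2.4}$$

It is an inner product, since $\langle u,u\rangle=0$ forces first $u\in Q$ and then $u=0$. Orthogonality will refer to (2.4). We do not assume that the space is complete in this inner product, or that the $L_i$ are continuous in it.

**Lemma 2.2:** *There are $\eta_1,\dots,\eta_N\in H^m(\Omega)$ such that*

$$\langle\eta_i,v\rangle=L_iv\qquad\text{for all } v\in H^m(\Omega).\tag{2.5}$$

**Proof:** Let $V$ consist of the $u\in H^m(\Omega)$ with

$$L_iu=0\quad(1\le i\le N),\qquad \int_KD^\alpha u=0\quad(K\in\mathcal K,\ |\alpha|<m).$$

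This subspace has finite codimension and is closed in the Sobolev norm. For $u\in V$, apply Lemma 2.1 to $D^\alpha u$ with $|\alpha|=m-1,\dots,0$ in turn. Together with (2.1), this shows that $\langle u,u\rangle=A(u,u)$ is equivalent to $\|u\|_{H^m}^2$ on $V$. Hence $V$ is complete for (2.4).

The projection theorem requires only the subspace to be complete. It gives $H^m(\Omega)=V\oplus V^\perp$, where $V^\perp$ has finite dimension. By linear algebra there is an $\eta_i\in V^\perp$ satisfying (2.5) for $v\in V^\perp$. For $v\in V$ both sides of (2.5) vanish. ∎

We can now solve Problem A. Let $S=\operatorname{span}\{\eta_1,\dots,\eta_N\}$. The $\eta_i$ are independent because the $\phi_i$ are, so their Gram matrix $(L_i\eta_j)$ is nonsingular. Thus $S$ contains exactly one admissible function $\hat u$. Any admissible function is $\hat u+w$ with all $L_iw=0$. Then $A(\hat u,w)=\langle\hat u,w\rangle=0$ by (2.5), and

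$$A(\hat u+w,\hat u+w)=A(\hat u,\hat u)+\langle w,w\rangle .$$

So $\hat u$ is the unique minimizer.

To obtain the representation in [9], observe that $\langle q_i,v\rangle=L_iv$ for $i>n$. Hence $q_i=\eta_i$, these functions are orthonormal, and

$$H_1:=\{v\in H^m(\Omega):\ L_iv=0\text{ for } i>n\}=Q^\perp .$$

For $j\le n$ the component of $\eta_j$ in $H_1$ is $\xi_j=\eta_j-\sum_{i>n}(L_jq_i)q_i$. By (2.4) and (2.5),

$$A(\xi_j,v)=\langle\xi_j,v\rangle=L_jv-\sum_{i>n}(L_jq_i)L_iv,\qquad v\in H^m(\Omega).\tag{2.6}$$

This determines $\xi_j$ in $H_1$, where $A$ is definite. The $\xi_j$ and $q_i$ form a basis of $S$. Expanding $\hat u$ in this basis and taking inner products with $q_i$ and $\xi_j$ gives (2.7) and (2.8) below. The matrix in (2.8) is the Gram matrix of the independent functions $\xi_j$. We have proved:

**Theorem 2.1:** *Let $\Omega$ satisfy (C). For every $s\in R^N$, Problem A has exactly one solution, namely*

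$$\hat u=\sum_{j\le n}c_j\xi_j+\sum_{i>n}s_iq_i .\tag{2.7}$$

*Here $\xi_j$ is the unique function in $H_1$ with $A(\xi_j,v)=L_jv$ for all $v\in H_1$, and the $c_j$ solve the nonsingular system*

$$\sum_{k\le n}A(\xi_j,\xi_k)c_k=s_j-\sum_{i>n}s_iL_jq_i,\qquad j=1,\dots,n.\tag{2.8}$$

By (2.5), $u\in S$ if and only if $\langle u,\cdot\rangle$ is a linear combination of the $L_i$. By (2.4), this holds if and only if $A(u,\cdot)$ is such a combination. This gives:

**Corollary 2.1:** *Under (C), $\hat u$ is the only admissible function $u$ for which there are constants $\gamma_1,\dots,\gamma_N$ with*

$$A(u,v)=\sum_{i=1}^N\gamma_iL_iv\qquad\text{for all } v\in H^m(\Omega).\tag{2.9}$$

*The constants are unique, since the $L_i$ are independent. Taking $v\in Q$ shows that*

$$\sum_{i=1}^N\gamma_i\int_\Omega\phi_iq=0,\qquad q\in Q.\tag{2.10}$$

Suppose finally that $\Omega$ is smooth, with outer normal $\nu$. We recall what the boundary conditions of [9] mean. The trace theorem [14, Chapter 1, Theorems 8.3 and 11.5] states that $v\mapsto(\partial_\nu^jv)_{0\le j<m}$ maps $H^m(\Omega)$ continuously onto $\prod_{j<m}H^{m-j-1/2}(\Gamma)$, and that its kernel is the closure of $C_0^\infty(\Omega)$. Define the distribution

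$$\Lambda u=(-1)^m\sum_{|\alpha|=|\beta|=m}D^\beta(a_{\alpha\beta}D^\alpha u).$$

If $u\in H^m(\Omega)$ and $\Lambda u\in L^2(\Omega)$, the bounded functional $v\mapsto A(u,v)-\int_\Omega(\Lambda u)v$ vanishes on $C_0^\infty(\Omega)$. It is therefore a bounded functional of the traces of $v$. That is, there are unique $\delta_ku\in H^{m-k-1/2}(\Gamma)$, $m\le k\le2m-1$, with

$$A(u,v)-\int_\Omega(\Lambda u)v=\sum_{j=0}^{m-1}\big(\delta_{2m-1-j}u,\ \partial_\nu^jv\big)_\Gamma,\qquad v\in H^m(\Omega),\tag{2.11}$$

where the brackets denote duality on $\Gamma$. This is the Green formula by which the $\delta_k$ are defined in [4] and [9].

If (2.9) holds, then taking $v\in C_0^\infty(\Omega)$ gives $\Lambda u=\sum\gamma_i\phi_i$. The left side of (2.11) then vanishes for all $v$, so every $\delta_ku=0$. Conversely, these equations turn (2.11) into (2.9). Corollary 2.1 thus takes the following form.

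**Theorem 2.2:** *On a smooth bounded domain, $\hat u$ is the only admissible function $u$ satisfying, for some constants $\gamma_i$,*

$$\Lambda u=\sum_{i=1}^N\gamma_i\phi_i\ \text{ in }\Omega,\qquad\delta_ku=0\ \text{ on }\Gamma,\quad m\le k\le2m-1.\tag{2.12}$$

*These constants necessarily satisfy (2.10).*

## 3. Histosplines for Exact and Inexact Totals.

Let $\phi_i$ be the indicator of $\Omega_i$, where the $\Omega_i$ partition a smooth domain into sets of positive measure, and take

$$A(u,u)=\int_\Omega\sum_{|\alpha|=m}\frac{m!}{\alpha!}(D^\alpha u)^2 .$$

Then $\Lambda=(-\Delta)^m$ by the multinomial theorem. Provided that the totals determine the elements of $Q$, which is automatic for $m=1$, Theorem 2.2 applies. The least rough surface with the given totals has $(-\Delta)^m\hat u$ constant on each $\Omega_i$ and satisfies the natural boundary conditions. This is the Laplacian histospline of [9].

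For inexact data we return to the general $A$ and $\phi_i$ of Section 2.

**Problem B:** Given $Z\in R^N$ and positive $\lambda,w_1,\dots,w_N$, minimize over $H^m(\Omega)$

$$F(g)=\sum_{i=1}^Nw_i(L_ig-Z_i)^2+\lambda A(g,g).$$

The next result contains Theorem 5.1 of [9].

**Theorem 3.1:** *Under (C), Problem B has exactly one solution $\hat g$. It satisfies (2.9), and on a smooth domain (2.12), with $\gamma_i=w_i(Z_i-L_i\hat g)/\lambda$.*

**Proof:** Each $g\in S$ satisfies (2.9) with constants $\gamma_i(g)$ depending linearly on $g$. Consider the map from $S$ to $R^N$ with components $L_ig+\lambda\gamma_i(g)/w_i$. If it annihilates $g$, then

$$0\le A(g,g)=\sum\gamma_iL_ig=-\lambda\sum\gamma_i^2/w_i .$$

So all $\gamma_i$ and $L_ig$ vanish, and $g\in S\cap S^\perp=\{0\}$. As $\dim S=N$, some $\hat g\in S$ is mapped to $Z$, which is the stated formula for $\gamma_i$. By (2.9) the cross terms cancel in $F(\hat g+v)$, leaving

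$$F(\hat g+v)=F(\hat g)+\sum w_i(L_iv)^2+\lambda A(v,v).$$

This exceeds $F(\hat g)$ unless $v=0$. ∎

## 4. The Scope of the Hypotheses.

Problem I-A is posed in [9] on a smooth domain. Section 2 of that paper speaks of a bounded domain, but relies on Poincaré's inequality, which fails on some bounded domains (see [7] and [15, Section 1.1]). We check that our argument covers every domain on which the theorem is true. The necessity of Poincaré's inequality below is a classical kind of observation, compare [7].

**Theorem 4.1:** *For a bounded domain $\Omega$ the following are equivalent.*

(i) *There are finitely many $\psi_k\in L^2(\Omega)$ and a constant $c$ such that (2.2) holds whenever $u\in H^1(\Omega)$ and all $\int_\Omega\psi_ku=0$.*

(ii) *The conclusions of Theorem 2.1 and Corollary 2.1 hold for all $m$, $A$ and $\phi_i$ satisfying the assumptions of Section 2.*

(iii) *Poincaré's inequality holds, that is, (2.2) holds with some $c$ for all $u\in H^1(\Omega)$ of mean zero.*

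**Proof:** Clearly (iii) implies (i). Condition (C) was used only to prove Lemma 2.1. Replacing $\int_KD^\alpha u$ by $\int_\Omega\psi_kD^\alpha u$ in the definition of $V$ therefore shows that (i) implies (ii).

Assume (ii), and let $\phi\in L^2(\Omega)$ be nonzero with mean zero. Solve Problem A with $A(u,u)=\int_\Omega|\nabla u|^2$, $(\phi_1,\phi_2)=(\phi,1)$ and $s=(1,0)$. The minimum $\mu$ is positive, because no constant is admissible. By scaling,

$$\mu\Big(\int_\Omega\phi v\Big)^2\le\int_\Omega|\nabla v|^2$$

for all $v\in H^1(\Omega)$ of mean zero. Hence the set of such $v$ with $\int_\Omega|\nabla v|^2\le1$ is weakly bounded in $L^2(\Omega)$. By the uniform boundedness principle it is bounded, which is (iii). ∎

In particular, under (C) the inequality quoted in [9] is a consequence of our proof.

**Remark:** The symmetry of $A$ is tacit in [9], where $A$ is used as an inner product. It costs nothing, since symmetrizing the coefficients leaves Problem A unchanged. It is, however, needed for (2.9). On the unit disc take $(\phi_1,\phi_2)=(x_1,1)$ and

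$$A(u,v)=\int_\Omega(\nabla u\cdot\nabla v+u_{x_1}v_{x_2}-u_{x_2}v_{x_1}).$$

The function $u=x_1(3-|x|^2)$ has $-\Delta u=8x_1$ and $\partial_\nu u=0$. By Theorem 2.2 for the symmetric part of $A$, it solves Problem A for its own data. Yet

$$A(u,v)=8\int_\Omega x_1v+2\int_\Gamma x_2v,$$

which is not of the form (2.9).
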